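\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Oscillatory Associative Memory with Capacity $2^{2n/3-o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of coupled oscillators can hold one memory in each of its stable phase-locked configurations, so the number of these configurations limits what it can store. Honeycomb networks of $n$ identical Kuramoto oscillators have up to $3^{(n-1)/4}$ of them, a growth rate of $1.316$ per oscillator. We raise this rate to $2^{2/3}\approx1.587$ in the same model, with undirected edges of unit weight. Our networks have $O(n)$ edges and $2^{2n/3-O(\sqrt n)}$ stable configurations, all of which we identify. Each one attracts a neighborhood whose radius does not depend on $n$. These networks are not planar, but a second family is planar and has rate $\sqrt2$. With directed edges and arbitrary nonnegative weights we reach the rate $\sqrt6\approx2.449$, and we show that ten auxiliary oscillators suffice to store all binary words of a given length as phases $0$ and $\pi$. For comparison, the number of exponentially stable configurations of a Kuramoto network is always less than $4^n$.
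\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted copy. In Hopfield's approach \cite{hopfield}, the patterns are attractors of a dynamical system and the recovery is done by the dynamics. Coupled oscillators are a natural physical medium for this computation, which leads to a basic question: how many stable states can $n$ oscillators have?

Guo, Ogranovich, Venkatakrishnan, Shapiro, Bullo and Pasqualetti \cite{guo} proved that a chain of $m$ cycles of length $n_c\ge5$, called a 1D honeycomb, has exactly $(2\lceil n_c/4\rceil-1)^m$ stable phase-locked configurations under Kuramoto dynamics. Pentagons are the best choice and store about $0.396$ bits per oscillator. The design of networks of maximal capacity is left open in \cite{guo}. This paper shows that the same model can store asymptotically $2/3$ of a bit per oscillator. We spend a vanishing fraction of the oscillators on a shared phase reference. Once that reference is available, three oscillators are enough to create four stable states.

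\medskip\noindent\textbf{Related work.}
Taylor \cite{taylor} obtained exponentially many stable states by attaching rings to a tree. The extended version \cite{ogranovich} of \cite{guo} keeps the count $3^{(n-1)/4}$ and adds a basin radius that is independent of $n$, and \cite{sequential} uses the honeycomb to store sequences. We know of no larger proven growth rate for stable states of identical oscillators with nonnegative sinusoidal coupling. Other memories change the dynamics by adding a second harmonic \cite{nishikawa} or many-body terms \cite{nagerl}. Upper bounds come from algebraic geometry \cite{baillieul} and from winding numbers \cite{delabays}.

Several of our ingredients have precedents. Replacing the nodes of a ring by cliques is a standard way to build dense networks with twisted states \cite{canale,townsend}. A vortex on a triangle, stabilized by the surrounding network, was observed numerically in \cite{delabays}. We test the Hessian against the matrix of cosines of phase differences as in \cite{ling}.

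\medskip\noindent\textbf{Contributions.}
All our networks have identical natural frequencies. First, we construct undirected, unweighted networks with $3m+O(\sqrt m)$ nodes and exactly $2\cdot4^m+1$ stable configurations. They keep the two guarantees of the honeycomb: there are no spurious memories, and the basin radius is independent of the size. Second, we give planar, undirected, unweighted networks with $2m+2$ nodes and $(1-o(1))2^m$ stable configurations. Third, we allow directed edges with nonnegative weights. We then store all binary words of length $\ell$ with $\ell+10$ nodes, and we obtain exactly $6^k+3$ stable configurations with $2k+15$ nodes. We do not determine the optimal growth rate in any of these classes.

\medskip\noindent\textbf{Organization of the paper.}
Section \ref{sec:model} fixes the model. Section \ref{sec:main} proves the main theorems, Section \ref{sec:alt} treats planar and directed networks, and Section \ref{sec:end} lists open questions. Four supporting lemmas are proved in the appendix.

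\section{Problem formulation and background}\label{sec:model}

We study the Kuramoto model
\begin{equation}\label{eq:model}
\dot\theta_i=\omega+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad a_{ij}\ge0,
\end{equation}
and set $\omega=0$ by passing to rotating coordinates. With $z_i=e^{\ii\theta_i}$ the model reads $\dot\theta_i=\im(\bar z_i\sum_j a_{ij}z_j)$. We call $\sum_j a_{ij}z_j$ the \emph{input} of node $i$.

A configuration is \emph{phase-locked} if all the $\dot\theta_i$ are equal. Configurations that differ by a common rotation are identified, and \emph{stable} means Lyapunov stable. At a stable configuration the Jacobian has no eigenvalue with positive real part. If every eigenvalue other than the zero due to rotations has negative real part, the configuration is locally exponentially stable. As in \cite{guo}, each stable configuration stores one pattern, and a network with $p$ of them has capacity $C=p/n$.

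On an undirected, unweighted graph with edge set $\mc E$, the model is the gradient flow of
\[
f(\theta)=-\sum_{\{i,j\}\in\mc E}\cos(\theta_i-\theta_j).
\]
A \emph{second-order point} of a function is a critical point with positive semidefinite Hessian. Since $\sum_i\dot\theta_i=0$, every stable phase-locked configuration is a second-order point of $f$.

\begin{remark}[\textbf{A general limit on capacity}]\label{rem:bezout}
Fix $\theta_n=0$. Phase locking is then a system of $2(n-1)$ equations of degree at most two in the variables $\cos\theta_i,\sin\theta_i$, $i<n$. Exponentially stable configurations are nondegenerate solutions, so by B\'ezout's theorem there are at most $4^{n-1}$ of them; see \cite{baillieul} for finer counts. Their number cannot grow faster than exponentially, and the quantity to improve is the base of the exponential.
\end{remark}

\section{Associative Kuramoto networks with two bits per triangle}\label{sec:main}

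A \emph{framed triangle network} $\mc T_m^\kappa$ is specified by an integer $m\ge1$ and a number $\kappa\ge2$. Put $q=\lceil\kappa\sqrt m\,\rceil$. The network is a simple, undirected, unweighted graph with two parts.
\begin{itemize}
\item The \emph{frame} $F$ consists of six cliques $K_0,\dots,K_5$ with $q$ nodes each. Every node of $K_k$ is adjacent to every node of $K_{k+1}$, with indices modulo $6$.
\item There are $m$ \emph{cells}. Each is a triangle with nodes labeled $0,1,2$, and its node $j$ is also adjacent to two distinct nodes of $K_{2j}$. These frame nodes are assigned in cyclic order within $K_{2j}$.
\end{itemize}
Thus $n=3m+6q$ and $|\mc E|\le9m+9q^2$. Each frame node has at most
\begin{equation}\label{eq:load}
D=\lceil2m/q\rceil\le3q/\kappa
\end{equation}
neighbors in cells. For large $\kappa$ this is small compared with its $3q-1$ neighbors in the frame, so the cells can deform the frame only slightly.

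\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
Index $s$ & Phases $\vartheta^s$ of nodes $0,1,2$ & Binary pattern\\ \hline
0 & $(0,\ 2\pi/3,\ 4\pi/3)$ & 00\\
1 & $(0,\ \pi/3,\ 5\pi/3)$ & 01\\
2 & $(\pi/3,\ 2\pi/3,\ \pi)$ & 10\\
3 & $(5\pi/3,\ \pi,\ 4\pi/3)$ & 11
\end{tabular}
\caption{The four states of a cell and the bits they encode.}\label{tab:states}
\end{table}

We call a configuration \emph{nominal} if, for some $w\in\{-1,0,1\}$,
\begin{itemize}
\item[(C1)] every node of $K_k$ has phase $wk\pi/3$, and
\item[(C2)] every cell $g$ has phases $w\vartheta^{s_g}$, where $s_g\in\{0,1,2,3\}$ and $\vartheta^s$ is given in Table \ref{tab:states}.
\end{itemize}
There are $4^m$ nominal configurations for each of $w=\pm1$, and one for $w=0$.

\begin{theorem}[\textbf{Phase-locked configurations of framed triangle networks}]\label{thm:main}
There are absolute constants $\kappa_0$ and $c_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $m\ge1$. For every nominal configuration $\hat\theta$, the model \eqref{eq:model} on $\mc T_m^\kappa$ has a locally exponentially stable phase-locked configuration $\theta^*$ with $\|\theta^*-\hat\theta\|_\infty\le c_0/\kappa$. These $2\cdot4^m+1$ configurations are distinct modulo rotation.
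\end{theorem}

In the proofs of this section, constants implied by $O(\cdot)$ are absolute and vector errors are measured in $\|\cdot\|_\infty$. We enlarge $\kappa_0$ finitely many times. The operator $\Pi$ subtracts the mean from a vector indexed by $F$. The matrix $H_0$ is the Hessian at (C1) of the energy of the frame edges.

\begin{proof}
Perturb $\hat\theta$ by a zero-sum vector $u$ on the frame and by $v=(v_1,\dots,v_m)$ on the cells. The phases (C1) are an equilibrium of the isolated frame. By Lemma \ref{lem:cell}, each cell is at equilibrium in $\hat\theta$, and its Hessian block $H_g$ is one of finitely many positive definite matrices. Taylor's formula gives
\[
\nabla_Ff=H_0u+O(q\|u\|_\infty^2+D),\qquad
\nabla_gf=H_gv_g+O(\|v\|_\infty^2+\|u\|_\infty).
\]
Consider the continuous map $(u,v)\mapsto(u',v')$ with
\[
u'=u-H_0^{-1}\Pi\nabla_Ff,\qquad v'_g=v_g-H_g^{-1}\nabla_gf,
\]
where $H_0$ is inverted on zero-sum vectors. By \eqref{eq:load} and Lemma \ref{lem:uniform}(i), there is an absolute $L\ge1$ with
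\[
\|u'\|_\infty\le L(\|u\|_\infty^2+1/\kappa),\qquad
\|v'\|_\infty\le L(\|v\|_\infty^2+\|u\|_\infty).
\]
For $\kappa\ge8L^3$ the map preserves the compact convex set given by $\|u\|_\infty\le2L/\kappa$ and $\|v\|_\infty\le4L^2/\kappa$. By Brouwer's theorem it has a fixed point there.

At the fixed point, $\nabla_gf=0$ for all $g$ and $\nabla_Ff$ is a constant vector. The entries of $\nabla f$ always sum to zero, so $\nabla f=0$. This defines $\theta^*$, with $c_0=4L^2$. Lemma \ref{lem:uniform}(ii) shows that, for large $\kappa$, the Hessian at $\theta^*$ is positive definite modulo rotations. Hence $\theta^*$ is locally exponentially stable.

Finally, let $2c_0/\kappa<\pi/6$. Subtract the phase of one node of $K_0$ from all phases and round to the nearest multiple of $\pi/3$. This recovers $\hat\theta$ from any rotation of $\theta^*$, so the configurations are distinct.
\end{proof}

To store a word of $2m$ bits, take $w=1$ and set the cells according to Table \ref{tab:states}. The rounding step in the proof reads the word back. For fixed $\kappa$ we have $m=n/3-O(\sqrt n)$, so the capacity is
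\begin{equation}\label{eq:capacity}
C=\frac{2\cdot4^m+1}{3m+6\lceil\kappa\sqrt m\,\rceil}=2^{2n/3-O(\sqrt n)} .
\end{equation}
Since $2^{2/3}/3^{1/4}>1.2$, for large $n$ this is more than $1.2^n$ times the honeycomb bound $3^{(n-1)/4}/n$.

We next show that the list in Theorem \ref{thm:main} is complete. The winding-number argument of \cite{guo} needs all phase differences along edges to be smaller than $\pi/2$, whereas every state in Table \ref{tab:states} has an edge at $2\pi/3$. We use the second-order conditions directly.

\begin{theorem}[\textbf{No spurious memories}]\label{thm:unique}
For $\kappa\ge\kappa_0$ and $m\ge1$, every stable phase-locked configuration on $\mc T_m^\kappa$ is a rotation of one of those in Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\theta$ be a second-order point of $f$.

\emph{Each clique is almost synchronized.} Let $S_k$ be the sum of $z_i$ over $K_{k-1}\cup K_k\cup K_{k+1}$. The input of $i\in K_k$ is $S_k-z_i+d_i$, where the cells contribute $d_i$ and $|d_i|\le D$. At equilibrium, $\mu_i=\bar z_i(S_k+d_i)$ is real. The Hessian block on $K_k$ is $\diag(\mu_i)-G$, where $G_{ij}=\cos(\theta_i-\theta_j)$. Its diagonal is nonnegative, so $\mu_i\ge1$ and $z_i$ is the direction of $S_k+d_i$.

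This block and $G$ are both positive semidefinite, so their product has nonnegative trace. Therefore
\[
q(|S_k|+D)\ge\sum_{i\in K_k}\mu_i\ge\sum_{i,j\in K_k}G_{ij}^2
=\frac{q^2}{2}+\frac12\Bigl|\sum_{i\in K_k}z_i^2\Bigr|^2\ge\frac{q^2}{2}.
\]
Thus $|S_k|\ge q/2-D$. By \eqref{eq:load}, $\theta_i=\psi_k+O(1/\kappa)$ for all $i\in K_k$, where $\psi_k=\arg S_k$.

\emph{The frame is almost nominal.} Let $f_6$ be the energy of a single six-cycle. Sum the equilibrium equations over each clique and divide by $q^2$. This gives $\nabla f_6(\psi)=O(1/\kappa)$. Next, test the Hessian of $f$ on vectors that are constant on each clique and zero on the cells. After division by $q^2$ this gives $\nabla^2f_6(\psi)\succeq-O(1/\kappa)I$. In both computations the edges to cells contribute only $O(m/q^2)=O(1/\kappa^2)$.

By compactness of the six-dimensional torus, the distance from $\psi$ to the second-order points of $f_6$ tends to zero as $\kappa\to\infty$, uniformly in $m$. Lemma \ref{lem:hexagon} lists those points. Hence, given $\eta>0$, for all large $\kappa$ a rotation of $\theta$ satisfies (C1) up to an error $\eta$.

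\emph{The cells are almost nominal.} Each cell is at a second-order point of its own energy when its six frame neighbors are held fixed. This is a closed condition on nine phases. Let $\delta$ be as in Lemma \ref{lem:uniform}. By compactness and Lemma \ref{lem:cell}, there is an absolute $\eta\in(0,\delta]$ for which the previous step forces every cell to satisfy (C2) up to an error $\delta$.

So $\theta$ lies within $\delta$ of a nominal configuration, as does the corresponding $\theta^*$. Both are critical points. By Lemma \ref{lem:uniform}(ii), $f$ is strictly convex on the segment between them unless $\theta-\theta^*$ is a constant vector. They therefore differ by a rotation.
\end{proof}

Retrieval also tolerates an error of fixed size at every oscillator at once.

\begin{theorem}[\textbf{Basins of attraction}]\label{thm:basin}
For each $\kappa\ge\kappa_0$ there is $r_0>0$, independent of $m$, with the following property. If $\theta^*$ is a stable phase-locked configuration on $\mc T_m^\kappa$ and $\|\theta(0)-\theta^*\|_\infty\le r_0$, then $\theta(t)$ converges to a rotation of $\theta^*$.
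\end{theorem}

\begin{proof}
Take $\theta^*$ as in Theorem \ref{thm:main} and let $e=\theta-\theta^*$. The sum of the phases is conserved. After rotating $\theta(0)$, which at most doubles the error, we may assume $\sum_ie_i=0$ at all times. Let $r=\|e(0)\|_\infty>0$ and $A>1$, and suppose that $c_0/\kappa$ and $Ar$ are at most $\delta/2$. We work on an interval $[0,T]$ on which $\|e\|_\infty\le Ar$.

Let $\bar e$ be the mean of $e$ over the frame. The energy does not increase, so Lemma \ref{lem:uniform}(ii) gives
\[
\frac{c_1}{2}n\bar e^2\le\frac{c_1}{2}\sum_i(e_i-\bar e)^2\le f(\theta(0))-f(\theta^*)\le2|\mc E|r^2 .
\]
Since $|\mc E|=O(\kappa^2n)$, we have $\bar e=O(\kappa r)$.

Let $u=\Pi e_F$ and $B=(1/\kappa+Ar)Ar$. Subtracting the equilibrium equations from the dynamics, and using \eqref{eq:load}, gives $\dot u=-H_0u+O(qB)$. By Lemma \ref{lem:uniform}(i) and variation of constants, $u=O(r+B)$. Each cell obeys
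\[
\dot e_g=-H_g^*e_g+O\bigl(|\bar e|+\|u\|_\infty+(Ar)^2\bigr),
\]
where $H_g^*\succeq c_1I$ is its $3\times3$ Hessian block at $\theta^*$. Together these estimates give $\|e\|_\infty\le L'(\kappa r+B)$ on $[0,T]$, with an absolute $L'\ge1$.

Take $\kappa_0\ge4L'$, $A=4L'\kappa$, and $r$ so small that also $Ar\le1/(4L')$. Then $\|e\|_\infty\le\frac34Ar$ on $[0,T]$. By continuity the bound holds for all time. The gradient flow thus stays in a compact convex set on which $f$ is strictly convex, and it converges to $\theta^*$.
\end{proof}

\begin{remark}[\textbf{Cost of the frame}]
The graph $\mc T_m^\kappa$ is not planar, and its frame nodes have degree of order $\sqrt n$. We have not computed $\kappa_0$ or $r_0$, so the gain in \eqref{eq:capacity} is asymptotic. The basin radius for the honeycomb in \cite{ogranovich} is explicit.
\end{remark}

\section{Stable phase-locked configurations of alternative networks}\label{sec:alt}

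Planar graphs are preferred in \cite{guo} because they fit on one layer of a chip. The honeycomb can be improved within this class too.

\begin{proposition}[\textbf{A planar network}]\label{prop:planar}
Join two nodes by $m\ge2$ internally disjoint paths with three undirected, unweighted edges each, so that $n=2m+2$. The model \eqref{eq:model} on this graph has exactly
\[
1+\sum_{m/3<k<2m/3}\binom mk=(1-o(1))\,2^{n/2-1}
\]
stable phase-locked configurations. All are locally exponentially stable.
\end{proposition}

\begin{proof}
By \cite[Lemma 1.1]{guo}, in a stable configuration of an undirected, unweighted network, the two phase increments through a node of degree two are equal and lie in $(-\pi/2,\pi/2)$. So path $j$ has a constant increment $\alpha_j$ in this interval. The numbers $3\alpha_j$ agree modulo $2\pi$, and the end nodes are at equilibrium exactly when $\sum_j\sin\alpha_j=0$.

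If the increments are all equal, they vanish. Otherwise $k$ of them equal some $\alpha\in(\pi/6,\pi/2)$ and the others equal $\alpha-2\pi/3$. The equilibrium condition becomes
\[
\frac{k}{m-k}=\frac12+\frac{\sqrt3}{2}\cot\alpha .
\]
The right side decreases from $2$ to $1/2$. Hence there is one solution if $m/3<k<2m/3$ and none otherwise, for each choice of the $k$ paths. In all these configurations the Hessian is the Laplacian of a connected graph with positive weights, which proves exponential stability.
\end{proof}

For $n=18$ this gives $183$ configurations, while a honeycomb with at most $18$ nodes has at most $81$.

We now allow $a_{ij}\ne a_{ji}$. Write $z_j=x_j+\ii y_j$. Lemma \ref{lem:realize} transfers the stable equilibria of a system
\begin{equation}\label{eq:target}
\dot\theta_i=\gamma_i\im\Bigl[\bar z_i\Bigl(h_i+\sum_{j=1}^\ell b_{ij}z_j-\ii\sum_{j=1}^\ell c_jy_j\Bigr)\Bigr],\qquad i=1,\dots,\ell,
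\end{equation}
to a network \eqref{eq:model} with at most $14$ more nodes. Here $\gamma_i>0$, $h_i\in\mathbb C$, $b_{ij}\in\mathbb R$ and $c_j\ge0$. The first application stores each bit in the phase of a single oscillator. It uses geometrically decreasing weights, as does the analog-to-digital converter of \cite{tank}.

\begin{theorem}[\textbf{Storing all binary words}]\label{thm:binary}
For every $\ell\ge1$ and $0<\rho<\pi/2$ there is a directed network \eqref{eq:model} with nonnegative weights, $\ell$ memory nodes and $10$ auxiliary nodes, with the following properties.
\begin{itemize}
\item[(i)] For each $\sigma\in\{0,1\}^\ell$, the configuration $\theta^\sigma$ with memory phases $\pi\sigma_i$ and auxiliary nodes in a fixed rest position is phase-locked and locally exponentially stable.
\item[(ii)] The only stable phase-locked configurations are the $\theta^\sigma$, their mirror images $-\theta^\sigma$, and the synchronized one.
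\item[(iii)] If the auxiliary nodes start at rest and $|\theta_i(0)-\pi\sigma_i|\le\rho$ at every memory node, the network converges to $\theta^\sigma$.
\end{itemize}
\end{theorem}

The range of $\rho$ is optimal, since for $\rho=\pi/2$ the initial sets of different words intersect.

\begin{proof}
Fix $\rho'\in(\rho,\pi/2)$. Choose $\lambda\in(0,1/3]$ with $\mu=\cos\rho'-\lambda/(1-\lambda)>0$. In \eqref{eq:target} take $h_i=0$, $c_j=\lambda^j$, $b_{ij}=c_j$ for $j\ge i$, and $b_{ij}=0$ for $j<i$. With $X_i=\sum_{j\ge i}c_jx_j$ and $Y_i=\sum_{j\le i}c_jy_j$, the system becomes
\begin{equation}\label{eq:binary}
\dot\theta_i=-\gamma_i(y_iX_i+x_iY_{i-1})=-\gamma_i(y_iX_{i+1}+x_iY_i).
\end{equation}
Every point $\pi\sigma$ is an equilibrium. Its Jacobian is lower triangular with diagonal entries $-\gamma_ix_iX_i<0$.

At any other equilibrium, let $k$ be the first index with $y_k\ne0$. The first form of \eqref{eq:binary} gives $X_k=0$, so $|x_k|\le1/2$ and $|y_k|\ge\sqrt3/2$. It follows that $Y_i\ne0$ for all $i\ge k$. Descending from $i=\ell$ in the second form, we get $x_i=0$ for all $i\ge k$. The rows $i\ge k$ of the Jacobian then vanish to the left of the diagonal. So its $k$th diagonal entry $\gamma_kc_k>0$ is an eigenvalue.

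For retrieval, let $e_i=\theta_i-\pi\sigma_i$ and $I_i(t)=\int_0^tc_i|y_i|\,dt'$. As long as $\|e\|_\infty\le\rho'$, we have $(-1)^{\sigma_i}X_i\ge\mu c_i$. Integrating the first form of \eqref{eq:binary} gives
\[
|e_i(t)|+\gamma_i\mu I_i(t)\le\rho+\gamma_i\sum_{j<i}I_j(t).
\]
Choose the gains successively so that $\gamma_i\sum_{j<i}\rho'/(\mu\gamma_j)<\rho'-\rho$. Induction on $i$ gives $|e_i|<\rho'$ and $I_i\le\rho'/(\mu\gamma_i)$, and by continuity these bounds hold for all time. Each $|y_i|$ is integrable and Lipschitz, so $e_i\to0$.

Thus the box of radius $\rho$ around $\pi\sigma$ lies in the basin of $\pi\sigma$ for \eqref{eq:binary}. Lemma \ref{lem:realize} now gives (i)--(iii).
\end{proof}

If large basins are not required, there can be far more than $2^n$ stable configurations. The next proof composes many-to-one maps, a familiar source of exponentially many oscillations in deep networks \cite{telgarsky}. Each map comes from the classical swinging-block linkage, whose coupler curve meets a line six times \cite{linkage}.

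\begin{theorem}[\textbf{More than one bit per oscillator}]\label{thm:six}
For every $k\ge1$ there is a directed network \eqref{eq:model} with nonnegative weights and $n=2k+15$ nodes that has exactly $6^k+3$ stable phase-locked configurations. All are locally exponentially stable.
\end{theorem}

\begin{proof}
\emph{One stage.} For $z=e^{\ii\theta}$ and $h>1$, put $t=|z+h|$ and $z'=(z+h)/t$. For real $a,b$, the relation $2h\cos\theta=t^2-1-h^2$ gives
\[
2ht\,\re(z-az'+b)=t^3-at^2+(2hb-1-h^2)t-a(h^2-1).
\]
The cubic can be given any positive roots $t_1,t_2,t_3$: take $a=t_1+t_2+t_3$ and $h=(1+t_1t_2t_3/a)^{1/2}$, and then solve for $b$. For a triple root $t_0$ slightly below $3$ we have $h-1<t_0<h+1$, and $h+1-t_0\to0$ as $t_0\uparrow3$. Now split $t_0$ into three nearby distinct roots. Each root corresponds to two angles $\pm\theta$ near zero. So, for any $\beta\in(0,\pi/2]$, we can arrange that $\re(z-az'+b)$ has exactly six zeros on the circle, all simple and all in $0<|\theta|<\beta$.

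A stage driven by $z$ has two nodes $z',z''$, with inputs $z+h$ and $z-az'+b+\ii R$, where $R>1+a$. Neither input can vanish. If both nodes point along their inputs, then $z''=\ii e^{\ii\Phi(\theta)}$. Here $\Phi$ is a smooth function from the circle to $(-\pi/2,\pi/2)$ with the same six simple zeros, and $\Phi\to0$ in $C^1$ as $R\to\infty$. By the inverse function theorem and compactness, there is $\beta'\in(0,\pi/2)$ such that each value in $(-\beta',\beta')$ has exactly six preimages. They are all regular and lie in $0<|\theta|<\beta$.

\emph{A loop of stages.} Let a node $z_0=e^{\ii\psi}$ drive a chain of $k$ stages, each driven by the second node of the previous one. Build the first stage with $\beta=\pi/2$, and each later stage with $\beta$ equal to the previous $\beta'$. Multiply the constant inputs of stage $j$ by $\ii^{j-1}$. If all stage nodes point along their inputs, the last node is
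\[
z_{\rm out}=\ii^ke^{\ii\Delta(\psi)},\qquad \Delta=\Phi_k\circ\dots\circ\Phi_1 .
\]
The function $\Delta$ has exactly $6^k$ zeros, all simple and all in $0<|\psi|<\pi/2$. Take $R$ in the last stage so large that $|\Delta'|<2$.

Give $z_0$ the input $z_{\rm out}-\ii^k$ and a small gain $\gamma$, and give all other nodes gain $1$. This is a system \eqref{eq:target} with $\ell=2k+1$ and $c_j=0$. When the stage nodes point along their inputs, $\dot\psi=\gamma g(\psi)$ with
\[
g(\psi)=2\sin\frac{\Delta(\psi)}2\,\cos\Bigl(\psi-\frac{k\pi}2-\frac{\Delta(\psi)}2\Bigr).
\]
Since $\psi\mapsto\psi-\Delta(\psi)/2$ is a diffeomorphism of the circle, the cosine has exactly two zeros, both simple. Neither is a zero of $\Delta$, because a common zero would be a multiple of $\pi/2$. So $g$ has $6^k+2$ simple zeros, and $g'<0$ at half of them.

\emph{Stability.} The equilibria do not depend on $\gamma>0$. At each one, every stage node points along or against its input. For $\gamma=0$ the Jacobian is triangular. A node pointing against its input contributes a positive eigenvalue bounded away from zero. By compactness, all such equilibria keep an eigenvalue with positive real part when $\gamma$ is small.

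At the remaining equilibria and for $\gamma=0$, there are $2k$ negative eigenvalues and one simple zero. For small $\gamma$ the zero moves to $\gamma g'(\psi)+O(\gamma^2)$. Lemma \ref{lem:realize} therefore applies with $N=6^k/2+1$.
\end{proof}

\begin{remark}[\textbf{Scope of the directed results}]
The graphs in Theorems \ref{thm:binary} and \ref{thm:six} are not strongly connected, and their weights span many scales. Both theorems classify the stable phase-locked configurations. They do not exclude attractors that are not phase-locked.
\end{remark}

\section{Conclusions and future work}\label{sec:end}

For identical oscillators on undirected, unweighted graphs, a shared frame raises the asymptotic storage density from about $0.396$ to $2/3$ of a bit per oscillator. There are no spurious memories, and the basin radius does not shrink with the network. Planar graphs reach $1/2$ of a bit, and directed weighted graphs reach $\frac12\log_26\approx1.29$ bits. The upper bound of Remark \ref{rem:bezout} is $2$ bits, and closing the gap remains open. It would be particularly interesting to know whether undirected coupling can reach one bit per oscillator.

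\section*{Appendix}

\begin{lemma}\label{lem:cell}
Hold the frame at \textup{(C1)}. The second-order points of the energy of one cell are exactly the points $w\vartheta^s$, $s=0,1,2,3$. Each has a positive definite Hessian.
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\pi\ii/3}$ and $M=z_0+z_1+z_2$. The input of node $j$ is $M-z_j+2\zeta^{wj}$. At a critical point, $M+2\zeta^{wj}=\lambda_jz_j$ with $\lambda_j$ real, and the $j$th diagonal entry of the Hessian is $\lambda_j-1$. So at a second-order point
\[
\lambda_j=|M+2\zeta^{wj}|\ge1 .
\]

If $w=0$, all $z_j$ equal one value $z$, and $3z+2=\lambda_0z$ forces $z=\pm1$. For $z=-1$ the Hessian form equals $-6$ on $(1,1,1)$. For $z=1$ the Hessian is a Laplacian plus $2I$. This settles $w=0$. The case $w=-1$ is the mirror image of $w=1$, which we now treat.

Expanding $\lambda_j^2=|M+2\zeta^j|^2$ gives $\sum_j\lambda_j^2\zeta^j=6M$. Also $M=\sum_j(M+2\zeta^j)/\lambda_j$. With $S=\sum_j1/\lambda_j$, these two identities yield
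\[
\sum_{j=0}^2\chi(\lambda_j)\zeta^j=0,\qquad \chi(\lambda)=\frac2\lambda+\frac{S-1}{6}\lambda^2 .
\]
The three real numbers $\chi(\lambda_j)$ are therefore equal. Since $\chi'$ has at most one positive zero, Rolle's theorem shows that two of the $\lambda_j$ coincide. The energy is invariant under $(z_0,z_1,z_2)\mapsto\zeta(z_2,z_0,z_1)$, so we may assume $\lambda_1=\lambda_2$. Then $M$ is real, $z_0=\pm1$, and $z_1=\bar z_2=e^{\ii\alpha}$ with $0<\alpha<\pi$.

If $z_0=-1$, the Hessian has the diagonal entry $-2-2\cos\alpha<0$. So $z_0=1$. The remaining equilibrium equation is $2\sin(2\pi/3-\alpha)=\sin\alpha+\sin2\alpha$, which factors as
\[
\cos\alpha\,(\sqrt3-2\sin\alpha)=0 .
\]
There are three solutions.
\begin{itemize}
\item For $\alpha=\pi/2$, the Hessian form equals $2\sqrt3-4<0$ on $(0,1,-1)$.
\item For $\alpha=2\pi/3$ we obtain $\vartheta^0$. The Hessian is $\frac12(I+\mathbf 1\mathbf 1^\top)\succ0$.
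\item For $\alpha=\pi/3$ we obtain $\vartheta^1$. The Hessian is $\frac12(\diag(5,1,1)+vv^\top)\succ0$, where $v=(-1,1,1)^\top$.
\end{itemize}
The symmetry fixes $\vartheta^0$ and permutes $\vartheta^1,\vartheta^2,\vartheta^3$ cyclically, which completes the list.
\end{proof}

\begin{lemma}\label{lem:hexagon}
Up to rotation, the second-order points of the energy of a six-cycle are $\psi_k=wk\pi/3$ with $w\in\{-1,0,1\}$. They are locally exponentially stable.
\end{lemma}

\begin{proof}
At a critical point the six increments have the same sine, so their cosines are $\pm a$ for one $a\ge0$. If $a=0$, the increments sum to $\pm3\pi$ modulo $2\pi$, which is impossible. If some cosine is $-a<0$, take a test vector with increment $5$ on that edge and $-1$ on the others. The Hessian form is then at most $-25a+5a<0$. So the increments are equal and lie in $(-\pi/2,\pi/2)$, which leaves $0$ and $\pm\pi/3$. In these cases the Hessian is a Laplacian with positive weights.
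\end{proof}

\begin{lemma}\label{lem:uniform}
There are absolute constants $L_0,c_1,\delta>0$ such that the following holds on $\mc T_m^\kappa$ for all $m\ge1$, once $\kappa$ exceeds an absolute constant.
\begin{itemize}
\item[(i)] For every zero-sum vector $u$ on the frame and $t\ge0$, we have $\|e^{-tH_0}u\|_\infty\le L_0e^{-qt/2}\|u\|_\infty$. In particular, $\|H_0^{-1}u\|_\infty\le2L_0\|u\|_\infty/q$.
\item[(ii)] If $\|\theta-\hat\theta\|_\infty\le\delta$ for a nominal $\hat\theta$, then $x^\top\nabla^2f(\theta)x\ge c_1\sum_{i=1}^n(x_i-\bar x)^2$ for all $x\in\mathbb R^n$. Here $\bar x$ is the mean of $x$ over the frame.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrix $H_0$ is the Laplacian of the frame with weight $1$ inside cliques and weight $a=\cos(w\pi/3)\in\{1/2,1\}$ between cliques. Split $u$ into its clique averages and a remainder. Both have norm at most $2\|u\|_\infty$. On the remainder, $H_0$ is multiplication by $q(1+2a)$. On the six averages it acts as $qa$ times the Laplacian of a six-cycle, whose nonzero eigenvalues are at least $1$. This proves the first bound, and integration over $t$ gives the second.

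(ii) We may assume $\bar x=0$. For $\delta\le\pi/24$, every frame edge has cosine at least $\cos(5\pi/12)>1/4$. By the computation above with $a=1$, the frame edges contribute at least $\frac q4\|x_F\|_2^2$.

By Lemma \ref{lem:cell} and continuity, we can choose $\delta$ and $c_1\le1/8$ so that each $3\times3$ cell block is at least $2c_1I$. By Young's inequality, the nine edges of cell $g$ contribute at least $c_1\|x_g\|_2^2-L_1\sum_ix_i^2$. The sum is over the six frame neighbors of the cell, and $L_1$ is absolute. The total is at least
\[
(q/4-L_1D)\|x_F\|_2^2+c_1\sum_g\|x_g\|_2^2 .
\]
By \eqref{eq:load}, $L_1D\le q/8$ for $\kappa\ge24L_1$, and the claim follows.
\end{proof}

The last lemma uses standard singular perturbation theory \cite[Chapter 11]{khalil} in the following form. Consider a smooth system
\begin{equation}\label{eq:singular}
\dot\theta=P(\theta,\xi,\varepsilon),\qquad\varepsilon\dot\xi=Q(\theta,\xi,\varepsilon),\qquad Q(\theta,\xi,0)=W(\xi-\varphi(\theta)),
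\end{equation}
where $W$ is a constant Hurwitz matrix. Its reduced system is $\dot\theta=P(\theta,\varphi(\theta),0)$.
\begin{itemize}
\item[(S1)] Along a convergent sequence of equilibria with $\varepsilon\downarrow0$, the eigenvalues of the Jacobian split into two groups. One converges to the spectrum of the reduced Jacobian, and the other has real parts tending to $-\infty$.
\item[(S2)] An equilibrium of the reduced system with Hurwitz Jacobian continues to a locally unique, exponentially stable equilibrium of \eqref{eq:singular}. Fix a compact set of initial conditions whose $\theta$-components lie in the reduced basin. For small $\varepsilon$, the continued equilibrium attracts this set.
\end{itemize}
The last assertion combines Tikhonov's theorem on a finite time interval \cite[Theorem 11.1]{khalil} with the $\varepsilon$-independent local Lyapunov function in the proof of \cite[Theorem 11.4]{khalil}.

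\begin{lemma}\label{lem:realize}
Suppose that $N$ equilibria of \eqref{eq:target} have a Hurwitz Jacobian, and that all others have an eigenvalue with positive real part. Then there is a directed network \eqref{eq:model}, with the original $\ell$ nodes and $14$ auxiliary nodes, that has exactly $2N+1$ stable phase-locked configurations. They are the synchronized one, one continuation of each of the $N$ equilibria, and the mirror images of these continuations. All are locally exponentially stable. The auxiliary nodes have a rest position with the following properties.
\begin{itemize}
\item[(i)] Given a compact subset of each of the $N$ basins, the network can be chosen so that every trajectory starting in one of these sets, with the auxiliary nodes at rest, converges to the corresponding continuation.
\item[(ii)] If all $b_{ij}\ge0$, then $10$ auxiliary nodes suffice. In that case an equilibrium with $\sum_jc_jy_j=0$ is its own continuation, with the auxiliary nodes at rest.
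\end{itemize}
\end{lemma}

\begin{proof}
\emph{Constant inputs.} Six auxiliary nodes form an undirected, unweighted cycle that receives no other input. Their rest position is the state $w=1$ of Lemma \ref{lem:hexagon}. Every complex number is a nonnegative combination of sixth roots of unity. So, in this state, the cycle can supply any constant input to any node through nonnegative weights.

\emph{Negative terms.} Choose $\Lambda\ge0$ with $b_{ij}+\Lambda\ge0$ for all $i,j$. The expression in parentheses in \eqref{eq:target} equals
\[
h_i+\sum_j(b_{ij}+\Lambda)z_j-\sum_j\Lambda x_j-\ii\sum_j(\Lambda+c_j)y_j .
\]
The first sum is realized by direct edges, and its term $j=i$ has no effect. Each of the last two terms has the form $-\tau\re(\bar\tau Z)$, where $\tau\in\{1,\ii\}$ and $Z$ is a nonnegative combination of the $z_j$. We produce each such term with a chain of four relay nodes $v_1,\dots,v_4$. Their rest positions are $\nu_r=-\ii\tau e^{\ii(r-1)\pi/3}$. For a large $K$, their inputs are
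\[
K\nu_1+Z\quad(r=1),\qquad K\nu_r+2K(v_{r-1}-\nu_{r-1})\quad(r=2,3,4).
\]
Every original node receives $K(v_4-\nu_4)$ from each chain. All weights into the original node $i$ are then multiplied by $\gamma_i$. Every weight is nonnegative.

Write $v_r=\nu_re^{\ii\xi_r/K}$. For bounded $\xi$, up to errors $O(1/K)$ that are smooth in $(\theta,\xi,1/K)$,
\[
K^{-1}\dot\xi_1=-\xi_1+\re(\bar\tau Z),\qquad
K^{-1}\dot\xi_r=-\xi_r+\xi_{r-1},\qquad
K(v_4-\nu_4)=-\tau\xi_4 .
\]
With the cycle at rest, the network therefore has the form \eqref{eq:singular} with $\varepsilon=1/K$, and its reduced system is \eqref{eq:target}. For large $K$, (S2) gives the $N$ continuations and property (i). For (ii), take $\Lambda=0$ and omit the chain with $\tau=1$. The other chain has $\nu_1=1$, so its rest position is an exact equilibrium whenever $Z$ is real.

\emph{No other stable configurations.} The velocities of the cycle nodes sum to zero, so every phase-locked configuration is an equilibrium. The Jacobian is block triangular, with the cycle as one block. By Lemma \ref{lem:hexagon}, a stable configuration has $w\in\{-1,0,1\}$.

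Let $w=1$, and consider stable equilibria along a sequence $K\to\infty$. We show by induction on $r$ that $v_r=\nu_r+O(1/K)$ in each chain. If this holds for the earlier relays, the input of relay $r$ is $K\nu_r+O(1)$, so $v_r=\pm\nu_r+O(1/K)$. Let $J$ be the Jacobian with the cycle held fixed. The matrix $J/K$ is bounded. Up to $O(1/K)$, its rows for relays $1,\dots,r$ vanish outside the columns of these relays and form a triangular block. If $v_r$ were near $-\nu_r$, the last diagonal entry of this block would tend to $1$. Then $J/K$ would have an eigenvalue tending to $1$, which contradicts stability.

Hence $\xi$ is bounded, and every limit point of the sequence is an equilibrium of \eqref{eq:target}. By (S1) it is one of the $N$ equilibria with Hurwitz Jacobian. By local uniqueness, for large $K$ the continuations are the only stable equilibria with $w=1$. The symmetry $\theta\mapsto-\theta$ gives exactly $N$ more with $w=-1$.

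Finally, fix $K$ and add a weight $K'$ from each cycle node to each node outside the cycle. For $w=\pm1$ the added inputs cancel. For $w=0$, the vector field of the nodes outside the cycle, divided by $6K'$, converges in $C^1$ to $\dot\theta_i=-\sin\theta_i$ as $K'\to\infty$. All equilibria of this limit are hyperbolic, and only the origin is stable. So for large $K'$ the synchronized configuration is exponentially stable and is the only stable one with $w=0$.
\end{proof}

\end{document}
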